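# On Clustering Through Fermi Acceleration in the Hamiltonian Regime of Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear self-attention on the circle in the regime where Li et al. discovered a hidden Hamiltonian. On the Ott–Antonsen (OA) manifold, this conserved quantity makes the tokens oscillate and prevents clustering. We ask whether it still prevents clustering off that manifold, and show that the answer is different for densities and for finitely many tokens. No smooth density clusters, however concentrated it is, and neither does any measure sufficiently close to one. In contrast, for every sufficiently large number $n$ of tokens, a nearly aligned prompt clusters with probability tending to one as its width tends to zero. The clustering is intermittent. At depth $t$, all tokens but one lie within $t^{-1+o(1)}$ of a pair of antipodal points, while single tokens migrate between these points at exponentially spaced depths. The mechanism is exponential Fermi acceleration, and its exponent is a relative entropy of order $n^{-2}$.

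## 1 Introduction

The passage of a prompt through a deep transformer can be modeled by a system of interacting particles, with depth playing the role of time [2]. For linear self-attention, the tokens $x_1,\dots,x_n$ lie on the unit sphere and satisfy
$$
\dot x_k=\mathsf P^\perp_{x_k}\Big(\frac1n\sum_{j=1}^n\langle x_k,Ax_j\rangle Vx_j\Big),\tag{LSA}
$$
where $\mathsf P_x^\perp$ is the projection onto $x^\perp$. In dimension two, write $x_k=(\cos\theta_k,\sin\theta_k)$. The order parameter $\mathcal R_2=\frac1n\sum_je^{2i\theta_j}$ has modulus one exactly when the tokens are contained in a pair of antipodal points.

Li et al. [1] analyzed the mean-field limit of (LSA) on the OA manifold, where the law of $2\theta$ is a wrapped Cauchy distribution. One of their regimes is
$$
A=\mathrm{Id},\qquad V=\begin{pmatrix}v_{11}&v_{12}\\-v_{12}&-v_{11}\end{pmatrix},\qquad 0<v_{11}<v_{12}.\tag{1.1}
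$$
Here they found that the equation for $\mathcal R_2$ is Hamiltonian after a time change [1, §3.4]. The Hamiltonian diverges as $|\mathcal R_2|\to1$, so the tokens cannot cluster. However, no prompt of distinct tokens lies on the OA manifold, and the stability theory of [1, §4] covers only convergent regimes and non-atomic data. This suggests the following question.

> *Does the hidden Hamiltonian keep the tokens apart when they do not start on the OA manifold?*

### 1.1 Contributions

**(i) An invariant volume.** For every initial measure, the three-dimensional Watanabe–Strogatz (WS) flow preserves an explicit volume (Proposition 2.1).

**(ii) No clustering near smooth densities.** Near any smooth density, distances between double angles change by at most a bounded factor over all time (Theorem 3.1). Near the OA manifold, the Hamiltonian stays nearly constant for all time (Theorem 3.2). Both results allow atomic data.

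**(iii) Clustering for finitely many tokens.** Our main result is Theorem 4.2. For every $V$ in (1.1) and all large $n$, each consensus configuration is a Lebesgue density point of the set of prompts that cluster intermittently. For each $n\ge3$, the same holds when $v_{11}/v_{12}$ lies in an explicit interval, apart from possible isolated values. Consequently, the long-prompt and narrow-prompt limits do not commute (Corollary 4.3).

| Initial data | Clustering | Result |
|---|---|---|
| Wrapped Cauchy density | no | [1, §3.4] |
| Any measure near a smooth density | no | Theorem 3.1 |
| Fixed large $n$, near consensus | yes, intermittently, with probability $\to1$ | Theorem 4.2 |

### 1.2 Related Works

**Transformer dynamics.** The closest work is [1]. Its reductions were extended to all dimensions in [3], together with a mean-field limit on bounded time intervals. Many clustering results rest on a gradient structure [2]. Outside that setting, there is numerical evidence of chaos and invariant tori for self-attention [4]. We are not aware of earlier long-time results for (1.1) off the OA manifold.

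**Identical oscillators.** We use the WS reduction [5] in its Möbius form [6], and the OA ansatz [7]. The logarithmic potential $\Psi$ of Section 2 comes from the integrable cosine-coupled model [5], which is the case $v_{11}=0$; see also [8]. Volume-preserving oscillator networks are studied in [9]. Switching between clustered states at increasingly long intervals is known in dissipative networks, where it is caused by an attracting heteroclinic cycle [10]. In our setting the consensus orbit is linearly neutral, and the attraction is statistical.

**Fermi acceleration.** A ball between smoothly oscillating walls has bounded energy because of invariant curves at high energy [11]. Theorem 3.1 follows that idea. The principle that volume preservation turns random jumps of an adiabatic invariant into exponential growth was developed, with heuristic and numerical support, in [12, 13]. Rigorous acceleration results for bouncing balls, standard-like maps and a switching billiard appear in [14, 15, 16], from which we take the method of iterating nearly horizontal curves. The new steps here are to find this mechanism in (LSA), to derive the return map, and to prove that the jumps do not vanish.

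### 1.3 Outline

Section 2 sets up the model. Section 3 treats smooth densities and Section 4 treats finitely many tokens. Section 5 concludes, and the appendices contain the detailed proofs.

## 2 The Hamiltonian Regime and its Invariant Volume

Set $a=v_{11}/v_{12}\in(0,1)$, rescale time by $v_{12}$, and use the shifted double angles $\xi_k=\frac\pi2-2\theta_k\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Then (LSA) becomes
$$
\dot\xi_k=\frac1n\sum_j\big[1+\cos(\xi_k-\xi_j)+a\cos\xi_k+a\cos\xi_j\big].
$$
Both the empirical measure and the mean-field law $g_t$ of these angles are therefore transported by
$$
b(\xi,R)=\Omega+\operatorname{Re}(\overline We^{i\xi}),\qquad \Omega=1+a\operatorname{Re}R,\quad W=R+a,\quad R=\int e^{i\xi}\,dg_t .\tag{2.1}
$$
Note that $R=i\overline{\mathcal R_2}$. Throughout, we write
$$s=s(\xi)=1+a\cos\xi,\qquad \beta=\beta(\xi)=a\sin\xi .$$

Let $\mathcal G$ be the group of Möbius maps $M_{\alpha,\eta}(z)=(\alpha+e^{i\eta}z)/(1+\bar\alpha e^{i\eta}z)$ with $|\alpha|<1$. Fix a probability measure $\nu$ on the circle. By [6] and [1, §2.2], $g_t=(M_{\alpha(t),\eta(t)})_\sharp\nu$ is a solution whenever
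$$
\dot\alpha=i\big(\tfrac12\overline W\alpha^2+\Omega\alpha+\tfrac12W\big),\qquad\dot\eta=\Omega+\operatorname{Re}(\overline W\alpha),\qquad R=\int M_{\alpha,\eta}\,d\nu .\tag{2.2}
$$
This is the WS flow. If $\nu$ is uniform, then $g_t$ is the wrapped Cauchy law $\mathrm{WC}(\alpha)$ and $R=\alpha$. In that case the quantity
$$
\mathcal H(R)=\frac{1+|R|^2+2a\operatorname{Re}R}{(1-|R|^2)^2}
$$
is conserved. Up to a constant factor, it is the Hamiltonian of [1].

**Proposition 2.1.** *For every $\nu$, the flow (2.2) preserves $e^{\Psi}$ times the Haar measure of $\mathcal G$, where $\Psi(M)=-\int\log|M'|\,d\nu$.*

*Proof.* Let $E_0,E_1,E_2$ generate post-composition with the flows of $\partial_\xi$, $\cos\xi\,\partial_\xi$ and $\sin\xi\,\partial_\xi$. They preserve Haar measure, and (2.2) is the vector field $\Omega E_0+(\operatorname{Re}W)E_1+(\operatorname{Im}W)E_2$. Its divergence is
$$
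E_0\Omega+E_1\operatorname{Re}W+E_2\operatorname{Im}W=-a\operatorname{Im}R-\int\sin\xi\cos\xi\,dg_t+\int\cos\xi\sin\xi\,dg_t=-a\operatorname{Im}R .
$$
This cancels $\dot\Psi=-\int\partial_\xi b\,dg_t=a\operatorname{Im}R$. ∎

## 3 Long-Time Behavior Near Smooth Densities: Stability Analysis

Let $d_{\rm BL}$ denote the bounded-Lipschitz distance. In this section $g_0$ is an arbitrary probability measure, possibly atomic.

**Theorem 3.1.** *Let $0<a<1$ and let $g_*$ have a $C^\infty$ density. There are $\varepsilon,\Lambda>0$ such that, if $d_{\rm BL}(g_0,g_*)<\varepsilon$, any two distinct characteristics $\xi,\tilde\xi$ of (2.1) satisfy*
$$
\Lambda^{-1}\le\frac{|e^{i\xi(t)}-e^{i\tilde\xi(t)}|}{|e^{i\xi(0)}-e^{i\tilde\xi(0)}|}\le\Lambda\qquad\text{for all }t\in\mathbb R .
$$
*In particular, $1-|R(t)|^2\ge\Lambda^{-2}(1-|R(0)|^2)$.*

The density $g_*$ need not be positive or close to the OA manifold. Near that manifold one can say more.

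**Theorem 3.2.** *Let $0<a<1$, $|\alpha_0|<1$ and $\delta>0$. If $d_{\rm BL}(g_0,\mathrm{WC}(\alpha_0))$ is sufficiently small, then for all $t\in\mathbb R$,*
$$
|\mathcal H(R(t))-\mathcal H(\alpha_0)|<\delta\qquad\text{and}\qquad d_{\rm BL}\big(g_t,\mathrm{WC}(R(t))\big)<\delta .
$$

Both proofs construct invariant tori that separate $\mathcal G$. They are given in Appendix A.

## 4 Long-Time Behavior of Finitely Many Tokens: Intermittent Clustering

**Definition 4.1.** A solution with pairwise distinct $\xi_1,\dots,\xi_n$ *clusters intermittently with exponent $\lambda>0$* if the following hold.

- **(a)** As $t\to\infty$, all but at most one of the $\xi_j(t)$ lie in an arc of length at most $t^{-1+o(1)}$.
- **(b)** $\int_0^T(1-|R(t)|^2)\,dt\asymp\log T$ as $T\to\infty$.
- **(c)** There are increasing times $t_k=e^{\lambda k+o(k)}$ at which one $\xi_j$ is at distance $\pi-o(1)$ from all the others. The tokens take this role in cyclic order.

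For such a solution, $|R|\to1$ in time average and $\liminf_{t\to\infty}|R(t)|=1-2/n$. In the original variables, the exceptional token is nearly orthogonal to all the others at time $t_k$.

**Theorem 4.2.** *For $n\ge3$, let $a_n=1-\frac8{4n-1}$. There is a real-analytic function $\lambda_n:[0,a_n)\to[0,\infty)$, defined in (B.9), with the following properties.*

1. *If $\lambda_n(a)>0$, every consensus configuration $(\xi_*,\dots,\xi_*)$ is a Lebesgue density point of the set of initial data in $\mathbb T^n$ that cluster intermittently with exponent $\lambda_n(a)$.*
2. *For every $a\in(0,1)$, the limit $\lim_{n\to\infty}n^2\lambda_n(a)$ exists and lies in $(0,\infty)$.*
3. *For every $n\ge3$, the zeros of $\lambda_n$ in $[0,a_n)$ are isolated.*

**Corollary 4.3.** *Fix $a\in(0,1)$, $\xi_*\in\mathbb T$ and a smooth probability density supported in $[-1,1]$. Let $X_1,\dots,X_n$ be independent samples from it. Let $P(n,\varepsilon)$ be the probability that the prompt $\xi_j(0)=\xi_*+\varepsilon X_j$ clusters intermittently. Then*
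$$
\lim_{\varepsilon\to0}\lim_{n\to\infty}P(n,\varepsilon)=0,\qquad\lim_{n\to\infty}\lim_{\varepsilon\to0}P(n,\varepsilon)=1 .
$$

*Proof.* For fixed $\varepsilon$, the empirical measure converges in probability to a smooth density, so Theorem 3.1 applies. For fixed large $n$, the prompt has density $O(\varepsilon^{-n})$ on a cube of side $2\varepsilon$, so parts 1 and 2 of Theorem 4.2 apply. ∎

We describe the main ideas here and give the full proof in Appendix B.

*Proof sketch for Theorem 4.2.*

- **Step 1.** A narrow cluster has an adiabatic invariant $J$, which is roughly minus the logarithm of its width. After a quiet phase lasting about $e^J$, the rear token falls behind, is lapped, and rejoins at the front.
- **Step 2.** This excursion sends an incoming phase $x\in\mathbb R/\mathbb Z$ to an outgoing phase $h(x)$. Conservation of flux forces $J$ to jump by $-\log h'(x)$. The mean jump $\lambda=-\int\log h'$ is a relative entropy, and is positive unless $h$ is a rotation. For large $n$, we exclude rotations by the argument principle.
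- **Step 3.** The next quiet phase stretches phase differences by a factor of order $e^J$. Successive incoming phases are therefore almost independent and uniform, and $J$ obeys a law of large numbers with drift $\lambda$.

## 5 Conclusion

The hidden Hamiltonian correctly predicts that smooth densities, and with high probability long prompts sampled from them, never cluster. At a fixed large prompt length, its prediction fails for most prompts near consensus. Volume preservation underlies both facts: it yields invariant tori in the first case and fixes the sign of the drift in the second.

**Open questions.**

- We do not know whether $\lambda_n$ has any zero in $(0,a_n)$, and we have not treated clustering for $a\ge a_n$.
- What is the critical relation between $n$ and $\varepsilon$ in Corollary 4.3?
- Can a bounded but rough density cluster, and does the mechanism persist in higher dimensions?

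## Appendix A: Proof Details for Section 3

**Moser's small twist theorem [17].** *There are $l\in\mathbb N$ and $\varepsilon_0>0$, independent of $\omega\in\mathbb R$ and $\kappa\in(0,1]$, with the following property. Consider a smooth injective map*
$$
(\vartheta,\rho)\mapsto\big(\vartheta+\omega+\kappa\rho+\kappa\phi_1(\vartheta,\rho),\ \rho+\kappa\phi_2(\vartheta,\rho)\big),\qquad\|\phi_i\|_{C^l}<\varepsilon_0,\tag{A.1}
$$
*on $\mathbb T\times[1,2]$. If every non-contractible simple closed curve meets its image, then the map has an invariant closed curve that is a graph over $\vartheta$.*

**Barriers.** Suppose that, for some $\nu_*$, the flow (2.2) has a transversal annulus whose return map has the form (A.1). On compact subsets of $\mathcal G$, the vector field and all its derivatives depend continuously on $\nu$ in $d_{\rm BL}$. Hence (A.1) persists for $\nu$ near $\nu_*$.

The intersection property also holds for these $\nu$. By Proposition 2.1, contracting the invariant volume with the vector field gives a closed 2-form. This form equals $d\varpi$ for some 1-form $\varpi$, because $\mathcal G$ retracts onto a circle. By Stokes' theorem on the flow tube, $\varpi$ has the same integral over a curve and over its image. If the two were disjoint, they would bound an annulus of zero flux in the section, contradicting transversality.

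Moser's theorem thus gives an invariant curve, whose orbit is an invariant torus. In both applications below, this torus lies in a shell $\mathbb T^2\times(\text{interval})$ that does not depend on $\nu$, and projects onto $\mathbb T^2$ with degree $\pm1$. It therefore meets every path that crosses the shell. Since the torus is invariant, *no orbit crosses the shell*.

*Proof of Theorem 3.1.* First take $\nu=g_*$. Use the coordinates $\epsilon=1-|\alpha|^2$, $\Phi=\arg\alpha$ and $\chi=\Phi-\eta$. Then
$$
R=\alpha+\epsilon e^{i\Phi}\int\frac{e^{-i\chi}z}{1+|\alpha|e^{-i\chi}z}\,d\nu,\qquad \epsilon e^\Psi=\exp\Big(2\int\log\big|1+|\alpha|e^{-i\chi}z\big|\,d\nu\Big).
$$
Expand both integrands in powers of $|\alpha|$. The Fourier coefficients of $\nu$ decay faster than any power, so both integrals are smooth up to $\epsilon=0$. From (2.2),
$$
\dot\Phi=2s(\Phi)+O(\epsilon),\qquad\dot\epsilon=-\epsilon\beta(\Phi)+O(\epsilon^2),\qquad\dot\chi=\tfrac12\epsilon s(\Phi)+O(\epsilon^2),
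$$
where $O(\epsilon^j)$ denotes $\epsilon^j$ times a smooth function. To leading order, $\epsilon$ is proportional to $\sqrt{s(\Phi)}$ along an orbit. The return map to $\{\Phi=0\}$ is therefore
$$
\chi_1=\chi+c\epsilon+O(\epsilon^2),\qquad\epsilon_1=\epsilon+B(\chi)\epsilon^2+O(\epsilon^3),\tag{A.2}
$$
with a constant $c>0$ and a smooth function $B$.

Haar measure is $\epsilon^{-2}d\epsilon\,d\Phi\,d\chi$. Hence (A.2) preserves a form $\epsilon^{-3}D(\chi,\epsilon)\,d\chi\,d\epsilon$, with $D$ smooth and positive up to $\epsilon=0$. The Jacobian of (A.2) is $1+2B\epsilon+O(\epsilon^2)$. Comparing terms of order $\epsilon$ gives $B=cD_0'/D_0$, where $D_0=D(\cdot,0)$.

It follows that $\epsilon/D_0(\chi)$ changes by $O(\epsilon^3)$ under (A.2), while $\int_0^\chi D_0^{-1}$ increases by $c\epsilon/D_0(\chi)+O(\epsilon^2)$. Normalize the latter to an angle $\vartheta\in\mathbb T$, and write its leading increment as $\kappa\rho$ with $\rho\in[1,2]$. The map then has the form (A.1) with $\|\phi_i\|_{C^l}=O(\kappa)$.

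Fix $\kappa$ small. We obtain a shell $\{\epsilon_-<\epsilon<\epsilon_+\}$, with $0<\epsilon_-<\epsilon_+<1$, that no orbit crosses when $\nu=g_0$ is near $g_*$. The orbit of the identity thus satisfies $\epsilon>\epsilon_-$ for all time, so $\epsilon_-/4\le|M'|\le4/\epsilon_-$ on the circle. The claims follow from
$$
|Mz-M\tilde z|^2=|M'(z)||M'(\tilde z)||z-\tilde z|^2,\qquad 1-|R|^2=\tfrac12\iint|z-\tilde z|^2\,dg_t\,dg_t .\qquad∎
$$

*Proof of Theorem 3.2.* First let $\nu$ be uniform. The function $\mathcal H$ is proper on the open disk. Its only critical point is the real root $\alpha_*\in(-1,0)$ of $x^3+3ax^2+3x+a$. We have $\frac d{dt}|\alpha|^2=a(1-|\alpha|^2)\operatorname{Im}\alpha$, and $\dot\alpha=\frac i2(\alpha^3+3a\alpha^2+3\alpha+a)$ for real $\alpha$. So $\alpha_*$ is the only equilibrium, and each other level set of $\mathcal H$ is a periodic orbit crossing the segment $(\alpha_*,1)$ once, transversally.

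The return map to $(\alpha_*,1)\times\mathbb T$ is $(\alpha,\eta)\mapsto(\alpha,\eta+\Theta(\alpha))$. The function $\Theta$ is analytic, and it is non-constant by (A.2). Thus $\Theta'\ne0$ off a discrete set. Near any point where $\Theta'\neq0$, writing $\Theta=\omega+\kappa\rho$ gives (A.1) with $\phi_i=0$.

We can therefore place barriers at levels just above and just below $\mathcal H(\alpha_0)$. Only the upper one is needed if $\alpha_0=\alpha_*$. Now take $\nu=(M_{\alpha_0,0}^{-1})_\sharp g_0$, which is close to uniform. The orbit of $M_{\alpha_0,0}$ satisfies $|\mathcal H(\alpha(t))-\mathcal H(\alpha_0)|<\delta/2$ for all $t$. The maps $M_{\alpha(t),\eta(t)}$ are then uniformly Lipschitz. Hence $d_{\rm BL}(g_t,\mathrm{WC}(\alpha(t)))$ and $|R(t)-\alpha(t)|$ are $O(d_{\rm BL}(\nu,\mathrm{Unif}))$ uniformly in $t$, which proves both claims. ∎

## Appendix B: Proof Details for Section 4

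### B.1 Coordinates

Put $p=1/n$ and $q=1-2p$. Label the distinct angles $\xi_j$ counterclockwise, with indices modulo $n$. We work on the $\mathcal G$-orbit of the initial configuration, which is a three-dimensional invariant manifold. Constants may depend on $a$, $n$ and this manifold.

Choose a *reference token* $m$, and set $\xi=\xi_m$ and $u_j=\cot\frac{\xi_j-\xi}2$. Sums and products involving $u_j$ run over $j\ne m$. With $S_0=2p\sum\frac1{1+u_j^2}$ and $S_1=2p\sum\frac{u_j}{1+u_j^2}$, equation (2.1) gives
$$
R=e^{i\xi}(1-S_0+iS_1),\qquad\dot\xi=(2-S_0)s-\beta S_1,\qquad\dot u_j=s-S_0+(\beta-S_1)u_j .\tag{B.1}
$$
Take $m=k+2$, and put $L=u_k-u_{k+1}>0$ and $w=u_k/L$. Möbius maps fixing $\xi$ act affinely on $u$. Hence $u_j=L(w+c_j)$, with constants $c_k=0$, $c_{k+1}=-1$, and $c_j>0$ otherwise. The triple $(\xi,w,L)$ is a coordinate system, and $\dot w=(s-S_0)/L$.

**The adiabatic invariant.** Let $\bar s=\prod_{j=1}^ns(\xi_j)^p$, and define $J$ by
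$$
e^J=\sqrt{\bar s}\prod_{1\le i<j\le n}\Big|\sin\frac{\xi_i-\xi_j}2\Big|^{-\frac2{n(n-1)}}=c_*\sqrt{\bar s}\,L^{-q}\prod(1+u_j^2)^p ,\tag{B.2}
$$
where $c_*>0$ is a constant. Each $\log|\sin\frac{\xi_i-\xi_j}2|$ has time derivative $\frac12(\partial_\xi b(\xi_i)+\partial_\xi b(\xi_j))$. Therefore
$$\tfrac d{dt}\big(J-\tfrac12\log\bar s\big)=a\operatorname{Im}R .$$
It follows that $\dot J$ is a smooth symmetric function on $\mathbb T^n$ that vanishes on the diagonal. There its partial derivatives are equal and sum to zero, so it vanishes to second order. We also use the variant
$$
I=J-p\sum\log(1+u_j^{-2}),\qquad e^I=c_*\sqrt{\bar s}\,L\,\Pi(w),\qquad\Pi(w)=\prod|w+c_j|^{2p}.
$$

**The phase and the clocks.** Let $\ell=\int_0^{2\pi}\sqrt s$ and $\psi=\ell^{-1}\int_0^\xi\sqrt s\in\mathbb R/\mathbb Z$. For $0<w<1$ and $i\in\{k,k+1\}$, define
$$
\tau_i=\frac2\ell\sqrt{\bar s}\,u_i\int_0^1\prod_j\Big(1-z\frac{u_i}{u_j}\Big)^{-2p}dz=\frac{2e^I}{c_*\ell}\int_{-c_i}^w\frac{dz}{\Pi(z)} .\tag{B.3}
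$$
Roughly, $\tau_k$ counts the turns since the excursion of token $k$, and $-\tau_{k+1}$ counts the turns until that of token $k+1$. The first expression extends smoothly across $u_i=0$. The second shows that
$$
\tau_k-\tau_{k+1}=\sigma_ke^I\tag{B.4}
$$
for constants $\sigma_k=\sigma_{k+n}>0$, and that $\dot\tau_i=\frac2\ell\sqrt{\bar s}\,(s-S_0)+\tau_i\dot I$. On the diagonal, $\dot\psi=\frac2\ell s^{3/2}$. So when $r=\max_j|1/u_j|$ is small,
$$
\frac{dI}{d\psi}=F,\qquad\frac{d\tau_i}{d\psi}=1+G+\tau_iF,\tag{B.5}
$$
where $F$ and $G$ are smooth functions of $\xi$ and the $1/u_j$, with $F=O(r^2)$ and $G=O(r)$.

### B.2 The Quiet Phase

For a tangent vector $\mathbf v$ with $d\xi(\mathbf v)=0$, put $\|\mathbf v\|=|du_k(\mathbf v)/u_k|+|du_{k+1}(\mathbf v)/u_{k+1}|$.

**Lemma B.1.** *Let $U$ be large. Start at a point with $0<w<1$, $\tau_k\ge U$, $\tau_{k+1}\le-U$ and $I=I_0\ge2\log U$. Then the orbit reaches $\{\tau_{k+1}=-U\}$. This takes time $\asymp e^{I_0}$ if initially $\tau_k=U$. On the way, $\int r^2dt=O(1/U)$ and $I=I_0+O(1/U)$.*

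*Moreover, the derivative of the hitting map sends each $\mathbf v$ with $d\xi(\mathbf v)=0$ to a vector $\mathbf v_1$ with*
$$
d\psi(\mathbf v_1)=-d\tau_{k+1}(\mathbf v)+O(e^{I_0}\|\mathbf v\|/U),\qquad dI(\mathbf v_1)=O(e^{I_0}\|\mathbf v\|/U).
$$

*Proof.* Write $\tau=\tau_k$ while $w\le\frac12$, and $\tau=\tau_{k+1}$ while $w\ge\frac12$. By (B.3), $|\tau|\asymp1/r$.

As long as $|\tau|\ge U$, the variable $w$ increases and $d\tau/d\psi=1+O(1/U)$. Hence $\int r^2d\psi=O(1/U)$ and $I=I_0+O(1/U)$. At $w=\frac12$, both clocks have size $\asymp e^{I_0}\gg U$. So $\tau_k$ grows until $w=\frac12$, and then $|\tau_{k+1}|$ decreases to $U$. The first stage is absent if initially $w\ge\frac12$. This proves the statements about the orbit.

Each $|u_j|$ is a nonnegative linear combination of $u_k$ and $|u_{k+1}|$, so $|d(1/u_j)(\mathbf v)|\le r\|\mathbf v\|$. Thus $dF(\mathbf v)=O(r^2\|\mathbf v\|)$, while $dG(\mathbf v)$ and $d\bar s(\mathbf v)$ are $O(r\|\mathbf v\|)$. We claim that
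$$
\|\mathbf v\|\asymp|P|+|T/\tau|,\qquad\text{where } P=dI(\mathbf v),\quad T=d\tau(\mathbf v).
$$
Indeed, let $w\le\frac12$. By (B.3), $\log\tau-I$ is a function of $\log w$ whose derivative lies between two positive constants. Also, $\log(\tau/(u_k\sqrt{\bar s}))$ is a smooth function of $w\in[0,\frac12]$. Since $|u_{k+1}|=u_k(1-w)/w$ and $r$ is small, the claim follows. The case $w\ge\frac12$ is the same with $1-w$ in place of $w$.

Now transport $\mathbf v$ by the linearized flow, with $\psi$ as time. By (B.5),
$$
|P'|\le C\tau^{-2}\big(|P|+|T/\tau|\big),\qquad|T'|\le C|\tau|^{-1}\big(|P|+|T/\tau|\big).
$$
Normalize the initial vector so that $\|\mathbf v\|=1$.

In the first stage, $N=|P|+|T|/\tau$ satisfies $N'\le C\tau^{-2}N$, so it stays bounded. Hence $P$ changes by $O(1/U)$ and $T$ changes by $O(I_0)$. By (B.4), $d\tau_{k+1}(\mathbf v)=T-\sigma_ke^IP$ changes by $O(e^{I_0}/U)$.

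In the second stage, $N=|\tau||P|+|T|$ starts at $O(e^{I_0})$ and again satisfies $N'\le C\tau^{-2}N$. Hence $T$ changes by $O(e^{I_0}/U)$, and $P=O(e^{I_0}/U)$ at the end.

Projecting onto the section along the flow gives $d\psi(\mathbf v_1)=-T(1+O(1/U))$ and $dI(\mathbf v_1)=P+O(|T|/U^2)$. ∎

### B.3 A Single Excursion

Put $u=u_k$ and set $1/u_j=0$ for $j\ne k$. Then (B.1) becomes the *limit system*
$$
\dot\xi=2s-2p\,\frac{s+\beta u}{1+u^2},\qquad\dot u=s-2p+\beta u,\qquad\frac d{dt}\big(J-\tfrac12\log\bar s\big)=a\operatorname{Im}R .\tag{B.6}
$$
Here $\bar s=s(\xi)^{1-p}s(\xi+2\operatorname{arccot}u)^p$, and the clock (B.3) becomes $\tau=\frac2{q\ell}\sqrt{\bar s}\,u$.

We now allow all real $a\in[0,1)$ and $p\in[0,\frac13]$ with $(1-a)(1-p/4)>2p$. For $p=1/n$, this condition is $a<a_n$. It implies $\dot\xi\ge2s-4p>0$. Since $\beta u(s+\beta u)\ge-s^2/4$, the variable $\tilde u=\sqrt s\,u$ satisfies
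$$
\frac{d\tilde u}{dt}=\sqrt s\Big(s-2p+\frac{p\beta u(s+\beta u)}{s(1+u^2)}\Big)\ge\sqrt s\,\big(s-2p-\tfrac14ps\big)\ge c>0 .\tag{B.7}
$$
So every orbit runs from $u=-\infty$ to $u=+\infty$. For $\tilde J=J+\frac12\log(s/\bar s)$, a direct computation gives
$$
\frac{d\tilde J}{dt}=p\,\frac{\mu u-\beta}{1+u^2},\qquad\mu=2a\cos\xi+\frac{\beta^2}s .\tag{B.8}
$$

**Lemma B.2.** *Along each orbit of (B.6), the limits $x_\pm=\lim_{t\to\pm\infty}(\psi-\tau)\in\mathbb R/\mathbb Z$ and $J_\pm=\lim_{t\to\pm\infty}J$ exist. On $\{\tau=\pm U\}$, we have $(x_\pm,J_\pm)=(\psi\mp U,J)+O_{C^1}(1/U)$. The map $h:x_-\mapsto x_+$ is a circle diffeomorphism, and*
$$J_+-J_-=f(x_-),\qquad f=-\log h'.$$
*The function $f$ is jointly real-analytic in $(x_-,a,p)$.*

*Proof.* For large $|u|$, the function $\tilde J-J=p\beta/(su)+O(u^{-2})$ has time derivative $p\mu/u+O(u^{-2})$. Thus $\dot J=O(u^{-2})$ by (B.8). Moreover,
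$$\dot\tau=\tfrac2{q\ell}\sqrt{\bar s}\,(\dot u-au\operatorname{Im}R)+\tau\dot J,\qquad \dot u-au\operatorname{Im}R=qs+O(1/u).$$
Hence $d\tau/d\psi=1+\gamma(\psi)/\tau+O(\tau^{-2})$, and the right side is analytic in $(\psi,1/\tau)$.

The reversing symmetry $(\xi,u)\mapsto(-\xi,-u)$ shows that $\gamma$ is odd. So $\gamma$ has a periodic primitive $\hat\gamma$. With $\chi=\psi-\tau+\hat\gamma(\psi)/\tau$, we obtain
$$
\frac d{d\tau}(\chi,J)=\tau^{-2}E(\chi+\tau,1/\tau),
$$
where $E$ is 1-periodic in its first argument and analytic in all variables and parameters.

Keep $\tau$ real, and let the initial value of $\chi$ and the parameters range over small complex neighborhoods. The solutions then converge uniformly as $\tau\to\pm\infty$, with error $O(1/|\tau|)$. This gives the limits and their analyticity, and Cauchy's estimates give the $C^1$ bounds. By (B.7), the passage between $\tau=-U$ and $\tau=U$ is an analytic circle diffeomorphism for fixed large $U$. Hence so is $h$.

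Finally, $\partial_\xi\dot\xi+\partial_u\dot u=-a\operatorname{Im}R$. By Liouville's formula, $e^J\bar s^{-1/2}(\dot u\,d\xi-\dot\xi\,du)$ is constant on each solution of the linearized equation. On vectors tangent to $\{\tau=\pm U\}$, this form equals $(q\ell+o(1))e^Jd\psi$. Letting $U\to\infty$ gives $e^{J_+}h'=e^{J_-}$. ∎

Since $\int_0^1e^{-f}dx=1$, we may define, for $p=1/n$,
$$
\lambda_n(a)=-\int_0^1\log h'\,dx=\int_0^1\big(f+e^{-f}-1\big)\,dx .\tag{B.9}
$$
This is analytic and nonnegative, and it vanishes only if $f\equiv0$.

By the preceding proof, the increment of $\tilde J$ between $\tau=-U$ and $\tau=U$ converges to $f$ uniformly for complex parameters. We may therefore differentiate this limit with respect to $a$ and $p$.

*Proof of Theorem 4.2, part 2.* By (B.8), $f=pf_1+O(p^2)$. So $\lambda_n=\frac12p^2\int f_1^2+O(p^3)$, and it suffices to show that $f_1\not\equiv0$.

At $p=0$, the orbits are $\tau=\psi-x$. Along them, $u=\tau/\varrho$ and $dt=d\psi/(s\varrho)$, where $\varrho=2\sqrt s/\ell$. Put $Z(\psi)=\psi-i\varrho(\psi)$. Since $\frac{\mu u-\beta}{1+u^2}=\operatorname{Re}\frac{\mu+i\beta}{u-i}$, summing over periods gives
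$$
f_1(x)=\operatorname{Re}\lim_{U\to\infty}\int_{x-U}^{x+U}\frac{\mu+i\beta}{s}\frac{d\psi}{Z-x}=\operatorname{Re}\int_0^1\frac{\mu+i\beta}s\,\pi\cot\big(\pi(Z-x)\big)\,d\psi .
$$
The point $\zeta=e^{-2\pi iZ}$ traces a smooth star-shaped Jordan curve in the unit disk, *clockwise* as $\psi$ increases. We have
$$\cot\big(\pi(Z-x)\big)=i+2i\sum_{j\ge1}\zeta^je^{2\pi ijx},\qquad dZ=\frac{s+i\beta}s\,d\psi .$$
Suppose that $f_1\equiv0$. Then its Fourier coefficients vanish, which means that
$$
\oint Q\,\zeta^{j-1}d\zeta=0\quad\text{for all }j\ge1,\qquad Q=\frac{\mu+i\beta}{s+i\beta}.
$$
The Cauchy integral of $Q$ therefore vanishes outside the curve. By Plemelj's formula, $Q$ extends continuously to a holomorphic function inside it.

Now $\beta$ is positive on $(0,\pi)$ and negative on $(\pi,2\pi)$, while $\mu(0)=2a$ and $\mu(\pi)=-2a$. So $\mu+i\beta$ never vanishes and winds once counterclockwise as $\xi$ increases. The denominator $s+i\beta$ stays in the right half-plane. Along the positively oriented curve, $Q$ thus has winding number $-1$. This contradicts the argument principle. ∎

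*Proof of Theorem 4.2, part 3.* By analyticity, it suffices to show that $\partial_af|_{a=0}\not\equiv0$. Put $\kappa=p/q\in(0,1]$ and $\omega=2/q>\kappa$. At $a=0$, we have $\dot u=q$ and $\xi=\xi_0+\omega u-2\kappa\arctan u$, with $\xi_0$ arbitrary. By (B.8),
$$
\partial_af|_{a=0}=\kappa\operatorname{Re}(e^{i\xi_0}\mathcal M),\qquad\mathcal M=\lim_{U\to\infty}\int_{-U}^{U}\frac{(2u+i)e^{i\omega u}}{(1+iu)^{1+\kappa}(1-iu)^{1-\kappa}}\,du .
$$
Let $X_\pm$ be independent unit-scale Gamma variables with shapes $1\pm\kappa$, where shape zero means $X_-=0$. Let $\varphi$ be the density of $X_+-X_-$. The integral above converges locally uniformly in $\omega>0$, so Fourier inversion gives
$$\mathcal M=2\pi i\big(\varphi(\omega)-2\varphi'(\omega)\big).$$
The density of $X_+$ is positive and decreasing on $(\kappa,\infty)$, and hence so is $\varphi$. Therefore $\mathcal M\ne0$. ∎

### B.4 The Return Map

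From now on, $p=1/n$ and $a<a_n$. Let $\Sigma_k(U)=\{\tau_k=-U\}$, with reference token $k+1$. This is the exit section of the quiet phase that precedes the excursion of token $k$. For $I\ge2\log U$, it has coordinates $x=\psi+U\in\mathbb R/\mathbb Z$ and $y=I$.

**Lemma B.3.** *There is $K\ge3$ with the following property. For $U$ large, $U\le U_*\le2U$ and $y\ge K\log U$, the flow takes $(x,y)\in\Sigma_k(U)$ to a point $(x_1,y_1)\in\Sigma_{k+1}(U_*)$, and*
$$
y_1=y+f(x)+O(1/U),\qquad\frac{\partial(x_1,y_1)}{\partial(x,y)}=\sigma_ke^{y+f(x)}\left[\begin{pmatrix}f'(x)&1\\0&0\end{pmatrix}+O(1/U)\right].
$$
*The passage takes time $\asymp e^y$ and contributes $\asymp1$ to $\int(1-|R|^2)\,dt$. At each moment, all tokens but one lie in an arc of length $O(e^{-y})$. The variable $u_k$ passes through zero within time $O(U)$.*

*Proof.* **The excursion.** Use reference token $k+1$ and write $u=u_k$. The remaining $u_j$ equal $u+c_j'L$ with constants $c_j'>0$. Initially $|u|\asymp U$ and $L\ge ce^y$. In the region $|u|\le CU$, $L\ge U^2$, formula (B.2) gives
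$$J=q\log L+p\log(1+u^2)+\tfrac12\log\bar s+\text{const}+O(U/L),$$
and $L\partial_LJ=q+O(U/L)$. So $L\ge ce^J$ there, and $(\xi,\tilde u,J)$ are coordinates.

Call a function *negligible* if it and its first derivatives in these coordinates are $O(U^{K_0}e^{-J})$ for some constant $K_0$ independent of $K$. The functions $1/u_j$ with $j\ne k$ are negligible. This has two consequences.

- The equations for $d(\tilde u,J)/d\xi$ differ negligibly from those of (B.6).
- For either reference token, $k+1$ or $k+2$, the functions $\psi$ and $\tau_k$ differ negligibly from the functions $\psi$ and $\tau$ of (B.6). Where $|u|\ge1$, the function $I$ differs negligibly from $J-p\log(1+u^{-2})$.

For the limit system, $d(\tilde u,J)/d\xi$ is a smooth function of $(\xi,2\operatorname{arccot}\tilde u)\in\mathbb T^2$. Its $\tilde u$-derivative is thus $O(1/(1+\tilde u^2))$, which has bounded integral along orbits by (B.7). Its second derivatives are bounded. Grönwall's inequality on a $\xi$-interval of length $O(U)$, applied to the equations and to their linearizations, shows that the two flows differ negligibly. In particular, $J=y+O(1)$ and the orbit stays in the region above.

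The sections are uniformly transversal to the flow. So for $K$ large, the two transition maps to $\{\tau_k=U_*\}$ differ by $O_{C^1}(1/U)$. On both sections, $\log(1+u^{-2})=O_{C^1}(U^{-2})$. By Lemma B.2, the arrival point, written with reference token $k+2$, satisfies
$$
(\psi,I)=\big(h(x)+U_*,\ y+f(x)\big)+O_{C^1}(1/U).\tag{B.10}
$$
During the excursion, $1-|R|^2$ differs negligibly from $4p(1-p)/(1+u^2)$, so its integral is $\asymp1$. The tokens other than $k$ stay within $O(1/L)=O(e^{-y})$ of each other.

**The quiet phase.** Apply Lemma B.1, with $U_*$ in place of $U$, to the point (B.10). Take the image under (B.10) of a unit vector $(dx,dy)$. Subtract a multiple of the flow direction to obtain $\mathbf v$ with $d\xi(\mathbf v)=0$. By (B.5),
$$
dI(\mathbf v)=f'(x)\,dx+dy+O(1/U),\qquad d\tau_k(\mathbf v)=O(1),\qquad\|\mathbf v\|=O(1).
$$
By (B.4), $-d\tau_{k+1}(\mathbf v)=\sigma_ke^IdI(\mathbf v)+O(1)$. Lemma B.1 now gives the stated formulas and the duration.

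In the quiet phase, $1-|R|^2=O(r^2)$ has integral $O(1/U)$. Also, all but one of the $|u_j|$ are at least a constant times $L$, and $L\ge ce^y$. ∎

### B.5 The Drift

Assume that $\lambda=\lambda_n(a)>0$. Then $f$ is analytic and non-constant. So there is $\vartheta\in(0,1]$ such that, for small $\epsilon$, the set $\{|f'|<\epsilon\}$ consists of boundedly many intervals of total length $O(\epsilon^\vartheta)$.

For large $Y$, set $U_k=(Y+k)^{8/\vartheta}$ and $\epsilon_k=U_k^{-1/4}$. Then $\sum_{k\ge0}\epsilon_k^\vartheta=O(1/Y)$. A *level-$k$ curve* is a $C^1$ graph $y=y(x)$ in $\Sigma_k(U_k)$, over an interval of length one, with $|y'|\le\epsilon_k^2$. It is *high* if it lies in $\{y\ge(Y+\lambda k)/2\}$. For $Y$ large, Lemma B.3 applies on all high curves, with $U=U_k$ and $U_*=U_{k+1}$.

**Lemma B.4.** *Consider a level-0 curve in $\{y\ge Y\}$, with Lebesgue measure in $x$. Outside a set of measure $O(1/Y)$, its points have successive images $(x_k,y_k)\in\Sigma_k(U_k)$ that satisfy $y_k\ge(Y+\lambda k)/2$ for all $k$, and $y_k/k\to\lambda$.*

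*Proof.* **One step.** On a high level-$k$ curve, discard the set $\{|f'|<\epsilon_k\}$. On the rest, Lemma B.3 gives
$$
\frac{dx_{k+1}}{dx_k}=\sigma_ke^{y_k+f(x_k)}f'(x_k)\big(1+O(\epsilon_k)\big),\qquad\Big|\frac{dy_{k+1}}{dx_{k+1}}\Big|\le C\epsilon_k^3\le\epsilon_{k+1}^2 .
$$
In particular, $|dx_{k+1}/dx_k|\ge\epsilon_k^{-2}$. Cut the image of each remaining interval into level-$(k+1)$ curves, and discard the incomplete piece. The total discarded measure is $O(\epsilon_k^\vartheta)$.

The preimage of each new curve has length at most $\epsilon_k^2$. On it, $|f'|\ge\epsilon_k$ and $f'$ varies by $O(\epsilon_k^2)$. So $\log|dx_{k+1}/dx_k|$ varies by $O(\epsilon_k)$.

**Iteration.** Repeat this step on all high curves. Let $\mathcal F_k$ be the $\sigma$-algebra on the initial curve generated by the preimages of the curves of level at most $k$. Multiply the distortion bounds along the way. Conditionally on the preimage of a level-$k$ curve, $x_k$ then has density $1+O(\sum_{j<k}\epsilon_j)$.

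Let $Y_k$ be the minimum height of the level-$k$ curve containing the image of the point. If there is no such curve, put $Y_k=Y_{k-1}+\lambda$. Then $Y_k$ is $\mathcal F_k$-measurable. For points that are kept, $Y_{k+1}-Y_k=f(x_k)+O(\epsilon_k^2)$. The increments are therefore bounded, and
$$
\big|\mathbb E[Y_{k+1}-Y_k\mid\mathcal F_k]-\lambda\big|\le C\sum_{j\ge0}\epsilon_j^\vartheta\le\frac CY .\tag{B.11}
$$
By the Azuma–Hoeffding inequality, the event $Y_k<(Y+\lambda k)/2$ has probability at most $e^{-c(Y+k)}$. Sum these probabilities and those of being discarded. Outside a set of measure $O(1/Y)$, a point lies on a high curve at every level.

**The rate.** By the strong law for martingales with bounded increments, almost every such point has $\limsup|y_k/k-\lambda|\le C/Y$. Now restart the argument on any high curve of level $k_0$, with Lebesgue measure in $x_{k_0}$. This measure has the same null sets as the image of the original one, and the sum in (B.11) now runs over $j\ge k_0$ only. The bound improves to $C/(Y+k_0)$. Let $k_0\to\infty$. ∎

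*Proof of Theorem 4.2, part 1.* Consider an orbit as in Lemma B.4. By Lemma B.3, its $k$-th passage takes time $\asymp e^{y_k}=e^{\lambda k+o(k)}$. Thus $u_k$ vanishes at a time $t_k=e^{\lambda k+o(k)}$, and $y_k=(1+o(1))\log t$ throughout that passage. The remaining statements of Lemma B.3 give (a), (b) and (c).

It remains to show that these orbits have density one at consensus. Near the diagonal there are finitely many orderings of the tokens. Fix one, and label the tokens $0,\dots,n-1$ counterclockwise, starting from the rear. This is the setting of Section B.1 with $k=-1$ and reference token $1$.

The variables $\xi$ and $(1/u_j)_{j\ne1}\in\mathbb R^{n-1}$ are smooth coordinates near the diagonal. Along a ray from the origin of $\mathbb R^{n-1}$, the constants $c_j$ and $w\in(0,1)$ are fixed, and the radius is proportional to $1/L$.

Fix a ray and a value of $\xi$, and let $L\in[L_0,2L_0]$. Then $e^I\asymp\tau_{-1}\asymp-\tau_0\asymp L$. For $\mathbf v=L\partial_L$, we have $\|\mathbf v\|=2$ and $d\tau_0(\mathbf v)=\tau_0(1+O(1/L))$. Take $Y=\log L_0-C$. By Lemma B.1, the flow carries this segment to a curve in $\Sigma_0(U_0)\cap\{y\ge Y\}$ with
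$$dx/dL\asymp1,\qquad|dy/dx|\le C/U_0\le\epsilon_0^2 .$$
Apart from an interval of bounded length, the segment is thus mapped with bounded distortion onto a union of level-0 curves. By Lemma B.4, the fraction of $L\in[L_0,2L_0]$ that fail to cluster intermittently with exponent $\lambda$ is $O(1/\log L_0)$. The constant depends on the ray but not on $\xi$.

Summing over dyadic intervals shows that the exceptional set has density zero at the origin along each ray, uniformly in $\xi$. Integrate over $\xi$ near $\xi_*$, and over the rays in polar coordinates. By dominated convergence, the exceptional set has Lebesgue density zero at $(\xi_*,\dots,\xi_*)$. ∎
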